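\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Remark}[Lemma]{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{On the critical intensity of visible storm centres with applications to max-stable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The visible storm centres of Dirrler and Schlather form a Matérn-type thinning. We consider a stationary Poisson ground process and a deterministic storm shape which is continuous, integrable, radially non-increasing and has a strict maximum. We prove that the thinned process is locally stable below a critical ground intensity and not above it. We calculate this intensity exactly on the line, and in the plane if the peak of the shape is not too flat. For the planar Smith model it equals $1/(2\pi)$. For compactly supported planar shapes whose peak satisfies a monotonicity condition, an integral test decides whether it is finite. As an application we obtain asymptotics for the probability that a moving maxima process has few visible centres in a large ball.
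\end{abstract}

\section{Introduction}

Dependent thinning \citep{matern} and the Gibbs formalism are two standard ways of modelling repulsion between points. Thinned processes are easy to simulate and often have explicit moments. Gibbs processes are described by their conditional intensity. Much of their theory assumes that this intensity is bounded, a property called \emph{local stability} \citep{km,mw}.

\citet{ds} linked Matérn thinning to max-stable processes, see also \citet{dds}. Each point carries a storm, and it is retained if no other storm is stronger at that point. These \emph{visible storm centres} can be read off the field of maxima, and storm centres are the basis of the inference in \citet{dss}. Their first and second order intensities have been calculated, as for other extensions of Matérn's models \citep{tbb,ah}. On lattices, the Gibbs property of locally thinned Bernoulli fields was examined by \citet{ejk} and \citet{jk}, and random labellings with a single peak by \citet{bp}. We know of no results on the conditional intensity or on large holes of visible storm centres.

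We show that this process can undergo a phase transition, and that the critical point can often be calculated exactly. Let the ground process be Poisson with intensity $\lambda$. Let the shape $X(t)=\exp(-q(\|t\|))$ be deterministic, continuous, integrable and radially non-increasing, with a strict maximum $X(o)=1$. Then there is $\lambda_c\in[0,\infty]$ such that the visible centres are locally stable for $\lambda<\lambda_c$ and not for $\lambda>\lambda_c$. Our main result is the formula
\begin{align}\label{eq:main}
\lambda_c=\liminf_{r\to\infty}\frac{q(r)}{|B_r|},
\end{align}
where $|B_r|$ is the volume of a ball of radius $r$. It always holds on the line. In the plane it holds under an integral condition on the peak, which every non-degenerate smooth maximum satisfies. In particular, the planar model of \citet{smith} is locally stable if and only if $\lambda<1/(2\pi)$. The restrictions are needed: for compactly supported shapes, \eqref{eq:main} fails in every dimension $d\ge3$, and in the plane it already fails if $q(r)\sim r^2\log^{-2}(1/r)$ at zero.

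Section~\ref{sec:prelim} contains the model and the Palm calculus that we need. In Section~\ref{sec:stab} we identify the optimal stability constant as a power series in $\lambda$. Its radius of convergence is studied in Section~\ref{sec:crit}, where the main step is a deterministic bound on the area occupied by a tree of storms. In Section~\ref{sec:appl} we show that the transition also appears in the probability of seeing few centres, and we treat the max-stable process itself.

\section{Preliminaries}\label{sec:prelim}

We identify point processes with random sets and write $N(A)$ for the number of points of $N$ in $A$. The open ball of radius $r$ about the origin $o\in\R^d$ is $B_r$, and $\oplus$ is Minkowski addition. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such factors.

\vspace{2mm}

\textbf{Visible storm centres.}
Throughout the paper, $X(t)=\exp(-q(\|t\|))$ is integrable on $\R^d$, and $q:[0,\infty)\to[0,\infty]$ is continuous and non-decreasing, with $q(0)=0$ and $q(r)>0$ for $r>0$. The last condition excludes a hard core. Let $\Theta$ be a Poisson process on $\R^d\times(0,\infty)$ with intensity $\d\xi\,u^{-2}\d u$. It generates the moving maxima process
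$$Z(t)=\bigvee_{(\xi,u)\in\Theta}uX(t-\xi).$$
Following \citet{ds}, we keep the points with $u>\tau$. With $\lambda=1/\tau$ and $h=\log(u/\tau)$, they form a Poisson process $\Phi_M$ on $\R^d\times(0,\infty)$ with intensity
$$\Lambda(\d\xi,\d h)=\lambda e^{-h}\,\d\xi\,\d h.$$
We call $\xxi=(\xi,h)$ a \emph{storm} with centre $\xi$ and height $h$. A storm $(\xi',h')$ \emph{covers} $(\xi,h)$ if
$$h'-h>q(\|\xi-\xi'\|).$$
In this case $\|\xi-\xi'\|\le\varrho(h')$, where $\varrho(h)=\sup\{r:q(r)<h\}$. Note that $\int_0^\infty|B_{\varrho(h)}|e^{-h}\d h=\int X<\infty$.

A storm is \emph{visible} in a configuration if no storm of the configuration covers it. Let $N_\lambda$ be the set of centres of the visible storms of $\Phi_M$. A storm can only be covered by a higher one. Hence $N_\lambda$ increases with $\lambda$ to the set $N_\infty$ of visible centres of $Z$.

\vspace{2mm}

\textbf{Local stability and Palm calculus.}
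A point process $N$ is \emph{locally stable} with constant $K<\infty$ if
\begin{align}\label{eq:ls}
\E\sum_{\xi\in N}f(\xi,N\setminus\{\xi\})\le K\int\E f(\xi,N)\,\d\xi
\end{align}
for all measurable $f\ge0$. By the Radon--Nikodym theorem, this means that $N$ has a Papangelou conditional intensity bounded by $K$.

The \emph{weight} $w=w_\lambda$ is the measure on finite configurations of storms given by
$$\int F\,\d w=\sum_{n\ge0}\frac1{n!}\int F(\{\xxi_1,\dots,\xxi_n\})\,\Lambda(\d\xxi_1)\cdots\Lambda(\d\xxi_n).$$
For a set $A$ of storms and $f\ge0$ we have
\begin{align}\label{eq:exp}
\int\one_{\varphi\subset A}\prod_{\xxi\in\varphi}f(\xxi)\,w(\d\varphi)=\exp\Big(\int_Af\,\d\Lambda\Big).
\end{align}
If $\Lambda(A)<\infty$, the law of $\Phi_M\cap A$ is $e^{-\Lambda(A)}w$, restricted to subsets of $A$. The multivariate Mecke formula \citep[Chapter 4]{lp} gives, for $F\ge0$,
\begin{align}\label{eq:mecke}
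\E\sum_{\varphi\subset\Phi_M\text{ finite}}F(\varphi,\Phi_M\setminus\varphi)=\int\E F(\varphi,\Phi_M)\,w(\d\varphi).
\end{align}
By rearranging the series, the same identity holds with $w$ in place of the law of $\Phi_M$.

\section{Characterizing local stability}\label{sec:stab}

A \emph{cluster} is a finite configuration with exactly one visible storm, its \emph{root}. Let $G_\lambda(h)$ be the weight of all $\varphi$ such that $\varphi\cup\{(o,h)\}$ is a cluster with root $(o,h)$. The clusters with root in a set $A$ then have weight $\int_AG_\lambda(h)\,\Lambda(\d\xi,\d h)$. We define
$$\chi(\lambda)=\lambda\int_0^\infty G_\lambda(h)e^{-h}\,\d h,$$
the weight of clusters per unit volume. This is a power series in $\lambda$ with non-negative coefficients. We call its radius of convergence $\lambda_c\in[0,\infty]$ the \emph{critical intensity}.

The function $G_\lambda$ is non-decreasing. The storms covered by $(o,h)$ have $\Lambda$-measure $\lambda s(h)$, where
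$$s(h)=\int\big(1-e^{q(\|t\|)-h}\big)_+\,\d t.$$
Any number of them can be added to a cluster with root $(o,h)$. Since $w_{\lambda'}$ is the image of $w_\lambda\otimes w_{\lambda'-\lambda}$ under taking unions,
\begin{align}\label{eq:shadow}
G_{\lambda'}(h)\ge G_\lambda(h)\,e^{(\lambda'-\lambda)s(h)},\qquad0\le\lambda<\lambda',
\end{align}
with $G_0=1$.

\begin{Theorem}\label{thm:stab}
Let $0<\lambda<\infty$. The process $N_\lambda$ is locally stable if and only if $\chi(\lambda)<\infty$, and then $\chi(\lambda)$ is the smallest constant in \eqref{eq:ls}. In particular, $N_\lambda$ is locally stable for $\lambda<\lambda_c$ and not for $\lambda>\lambda_c$.
\end{Theorem}

\begin{proof}
Write $N=N_\lambda$.

\emph{The constant $\chi(\lambda)$ suffices.}
A \emph{chain} is a sequence of storms each of which is covered by the next. Its last member is an \emph{ancestor} of its first, and we count every storm among its own ancestors. Heights increase along a chain. Hence the expected number of chains with $n$ steps is at most $(\lambda\int X)^n/n!$ if the first member is given, and at most $(\lambda|B_{\varrho(h)}|)^n/n!$ if the last member $(\xi,h)$ is given. So almost surely every storm has finitely many ancestors and is an ancestor of finitely many storms. Its highest ancestor is visible.

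For a visible storm $\xxi$, let $\cC$ be the finite set of storms whose only visible ancestor is $\xxi$. A storm which covers a member of $\cC$ belongs to $\cC$, so $\cC$ is a cluster with root $\xxi$. A covered storm outside $\cC$ starts a chain to another visible storm, and this chain avoids $\cC$. Therefore the visible centres of $\Phi_M\setminus\cC$ are exactly $N\setminus\{\xi\}$. We bound the sum in \eqref{eq:ls} by a sum over all clusters $\cC\subset\Phi_M$ and apply \eqref{eq:mecke}. This gives \eqref{eq:ls} with $K=\chi(\lambda)$.

\emph{No smaller constant suffices.}
Assume \eqref{eq:ls}. We shield a ball from its exterior by a dense wall of visible centres. Fix $r>1$ and let $0<\varepsilon<1$. Choose finitely many points on $\partial B_{r+\varepsilon/2}$ such that every point of $\partial B_r$ is within distance $\varepsilon$ of one of them. Surround them by balls $D_1,\dots,D_J$ of diameter $\sigma<\varepsilon$, where $\sigma$ is less than the distance between any two of the balls and $q(\sigma)\le\varepsilon$. For an integer $k\ge1$ put
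$$F(N)=\prod_{j=1}^JN(D_j)(N(D_j)-1)\cdots(N(D_j)-k+1),\qquad\d Q=\frac{F(N)}{\E F(N)}\,\d\P.$$
Inequality \eqref{eq:ls} with $f(\xi,N)=\one_{\xi\in B_1}\one_{N(B_r)=0}F(N)$ yields
\begin{align}\label{eq:Q}
Q\big(N(B_r)=N(B_1)=1\big)\le K|B_1|\,Q\big(N(B_r)=0\big).
\end{align}

By the Mecke formula, $\Phi_M$ consists of two parts under $Q$. The first is a wall $W=\{(z_i,h_i)\}$ with $k$ centres in each $D_j$ and with density proportional to
\begin{align}\label{eq:wall}
\exp\Big(-\sum_ih_i-\Lambda(A_W)\Big)\prod_{i<l}\one_{|h_i-h_l|\le q(\|z_i-z_l\|)}.
\end{align}
Here $A_W$ is the set of storms that cover a member of $W$. Given $W$, the second part is Poisson with intensity $\Lambda$ restricted to the complement of $A_W$. All sets $A_W$ lie in $A^*=\{(\xi,h):\|\xi\|\le r+1+\varrho(h)\}$, which has finite measure. As $q>0$ away from zero, we also see that $0<\E F(N)<\infty$.

Let $m_j$ be the smallest wall height in $D_j$. Lower all wall heights in $D_j$ by $m_j/2$, for every $j$. This map is injective and piecewise linear, with Jacobian $2^{-J}$. It preserves differences within a ball. For $z_i\in D_j$ and $z_l\in D_{j'}$ with $j\neq j'$, the new difference is
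$$\tfrac12(h_i-h_l)+\tfrac12\big((h_i-m_j)-(h_l-m_{j'})\big).$$
Both $h_i-m_j$ and $h_l-m_{j'}$ lie in $[0,q(\sigma)]$, so the constraints in \eqref{eq:wall} are preserved. Comparing densities, we obtain
$$Q\big(\max\nolimits_jm_j>\varepsilon\big)\le2^J\exp\big(\Lambda(A^*)-k\varepsilon/2\big).$$
Choose $k$ so large that this is at most $\varepsilon$. With $Q$-probability at least $1-\varepsilon$, all wall heights are then at most $2\varepsilon$. In that case, with $\delta(\xi)$ denoting the distance from $\xi$ to $\partial B_r$,
$$\{h>2\varepsilon+q(\delta(\xi)+2\varepsilon)\}\subset A_W\subset\{h>q((\delta(\xi)-\varepsilon)_+)\}.$$

Now let $\varepsilon\to0$. Both bounding sets converge in $\Lambda$-measure to $A_0=\{h>q(\delta(\xi))\}$. Hence the second part of $\Phi_M$ converges in total variation to a Poisson process on the complement of $A_0$. The probability that the wall covers a storm centred in $B_r$ tends to zero, because a wall of height at most $2\varepsilon$ covers only storms of height below $2\varepsilon$. Moreover, a storm which is not in $A_0$ and is centred outside $B_r$ covers no storm centred in $B_r$. So $N\cap B_r$ converges in total variation to the set of visible centres of a Poisson process with intensity $\Lambda$ on
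$$I_r=\{(\xi,h):\|\xi\|<r,\ h\le q(r-\|\xi\|)\}.$$
A finite configuration without visible storms is empty. Dividing the limit of \eqref{eq:Q} by $e^{-\Lambda(I_r)}$ therefore gives
$$w\{\text{clusters in $I_r$ whose root is centred in }B_1\}\le K|B_1|.$$
Letting $r\to\infty$, we conclude that $\chi(\lambda)\le K$.
\end{proof}

Below the critical intensity, the thinning does not change the exponential cost of a large hole.

\begin{Proposition}\label{prop:hole}
If $0<\lambda<\lambda_c$ and $0\le k_r=o(r^d)$, then
$$\lim_{r\to\infty}-\frac{\log\P(N_\lambda(B_r)\le k_r)}{|B_r|}=\lambda.$$
\end{Proposition}

\begin{proof}
The probability is at least $e^{-\lambda|B_r|}$. By Theorem~\ref{thm:stab},
$$j\,\P(N_\lambda(B_r)=j)\le\chi(\lambda)|B_r|\,\P(N_\lambda(B_r)=j-1),$$
so that $\P(N_\lambda(B_r)\le k_r)\le e^{o(r^d)}\P(N_\lambda(B_r)=0)$.

Let $A_r=\{(\xi,h):r\le\|\xi\|\le r+\varrho(h)\}$, and let $p_j$ be the weight of the configurations with exactly $j$ visible storms, all of them in $A_r$. Then $p_0=1$. Removing a cluster as in the previous proof shows that $jp_j\le p_{j-1}\int_{A_r}G_\lambda\,\d\Lambda$. If $N_\lambda(B_r)=0$, then all visible storms of the restriction of $\Phi_M$ to $A_r\cup(B_r\times(0,\infty))$ lie in $A_r$. Hence
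$$\P(N_\lambda(B_r)=0)\le\exp\Big(-\lambda|B_r|+\lambda\int_0^\infty G_\lambda(h)\big(|B_{r+\varrho(h)}|-|B_r|\big)e^{-h}\d h\Big).$$
Choose $\lambda'\in(\lambda,\lambda_c)$. Since $|B_{\varrho(h)}|\le2s(h+1)$, inequality \eqref{eq:shadow} gives
$$G_\lambda(h)|B_{\varrho(h)}|\le2G_{\lambda'}(h+1)/(\lambda'-\lambda).$$
This is integrable against $e^{-h}\d h$. The integral in the exponent is therefore $O(r^{d-1})$.
\end{proof}

\section{Calculating the critical intensity}\label{sec:crit}

A cluster can be large for two reasons. It may contain one very high storm, or it may be held together by a tree of many lower storms. The first mechanism depends on the tail of $X$ and the second on its peak.

\vspace{2mm}

\textbf{General framework.}
The tail enters through
$$\lambda_0=\liminf_{r\to\infty}\frac{q(r)}{|B_r|}\in[0,\infty],\qquad\text{which satisfies}\quad\limsup_{h\to\infty}\frac{|B_{\varrho(h)}|}h\le\frac1{\lambda_0}.$$
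A \emph{gauge} is a non-decreasing function $g:(0,\infty)\to(0,1]$. Given a gauge, put
$$U(r)=\int_{1/r}^1\frac{g(x)}x\,\d x,\qquad r\ge1.$$
We call the peak \emph{sharp} if $q(r)\ge cr^2g(r)$ near zero for a gauge with $U(\infty)=\infty$. We call it \emph{flat} if $q(r)\le Cr^2g(r)$ near zero for a gauge with $U(\infty)<\infty$. Cusps and non-degenerate smooth maxima are sharp. If $q(r)/r^2$ is monotone near zero, the peak is sharp when $q(r)/r^3$ is not integrable at zero, and flat otherwise.

\begin{Theorem}\label{thm:crit}
\begin{enumerate}
\item[(a)] In every dimension $\lambda_c\le\lambda_0$, and $\lambda_c>0$ if and only if $\lambda_0>0$.
\item[(b)] If $d=1$, or if $d=2$ and the peak is sharp, then $\lambda_c=\lambda_0$.
\item[(c)] If $d\ge3$, or if $d=2$ and the peak is flat, then $\lambda_c<\infty$.
\end{enumerate}
\end{Theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
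$X(t)$&$d=1$&$d=2$&$d\ge3$\\\hline
$\exp(-\|t\|)$&$1/2$&$0$&$0$\\
$\exp(-\|t\|^2/2)$&$\infty$&$1/(2\pi)$&$0$\\
$(1-\|t\|^2)_+$&$\infty$&$\infty$&in $(0,\infty)$\\
$(1-\|t\|^p)_+$, $p>2$&$\infty$&in $(0,\infty)$&in $(0,\infty)$
\end{tabular}
\caption{Critical intensities obtained from Theorem~\ref{thm:crit}.}
\end{table}

\begin{Example}\label{ex:smith}
The planar Smith model has $q(r)=r^2/2$, so $\lambda_c=1/(2\pi)$. Here $s(h)=2\pi(h-1+e^{-h})$, and \eqref{eq:shadow} gives $G_{\lambda_c}(h)\ge e^{h-1}$. Hence $\chi(\lambda_c)=\infty$, and the visible centres are locally stable if and only if $\tau>2\pi$.
\end{Example}

\begin{Example}
Let $d=2$, let $X$ have compact support and let $q(r)/r^2$ be monotone near zero. Then $N_\lambda$ is locally stable for all $\lambda<\infty$ if and only if $q(r)/r^3$ is not integrable at zero. For $q(r)=r^2\log^{-p}(1/r)$ near zero, this means $p\le1$.
\end{Example}

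\begin{proof}[Proof of Theorem~\ref{thm:crit}(a)]
For $h\ge q(r)+b$ with $b>0$ we have $s(h)\ge(1-e^{-b})|B_r|$. By \eqref{eq:shadow},
$$\chi(\lambda)\ge\lambda\exp\big(\lambda(1-e^{-b})|B_r|-q(r)-b\big).$$
If $\lambda>\lambda_0$ and $b$ is large, this is unbounded in $r$. Thus $\lambda_c\le\lambda_0$.

Now let $\lambda_0>0$, so that $|B_{\varrho(h)}|\le C_0(1+h)$ for some $C_0$. Let $G^{(n)}(h)$ be the contribution to $G_\lambda(h)$ of the clusters in which every storm is joined to the root by a chain of at most $n$ steps. Without its root, such a cluster splits into clusters of the same kind with $n-1$ in place of $n$, whose roots are covered by $(o,h)$. Therefore $G^{(0)}=1$ and
$$G^{(n)}(h)\le\exp\Big(\lambda C_0(1+h)\int_0^\infty G^{(n-1)}(h')e^{-h'}\d h'\Big).$$
If $4\sqrt e\,C_0\lambda\le1$, induction gives $G^{(n)}(h)\le e^{(1+h)/2}$ for all $n$. Hence $\chi(\lambda)<\infty$.
\end{proof}

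\subsection{Sharp peaks in the plane, and the line}

In a finite configuration, the \emph{parent} of a covered storm is the highest storm covering it, with ties broken lexicographically. A \emph{line of parents} is a chain in which every storm is followed by its parent. We put
$$\Sigma(\varphi)=\sum_{(\xi,h)\in\varphi}(1+h).$$
The following lemma says that long lines of parents can pass near all points of a large set only if $\Sigma$ is much larger than the area of the set. It was suggested by the logarithmic divergence of branched transport at its critical exponent, see \citet{bcm}.

\begin{Lemma}\label{lem:key}
Let $d=2$, $\lambda_0>0$ and $q(r)\ge cr^2g(r)$ near zero for a gauge $g$. Let $a,b,L\ge1$, let $\varphi$ be a finite configuration and let $Y\subset\R^2$ be measurable. Suppose that for each $y\in Y$ there is a line of parents $(\xi_i,h_i)_{0\le i\le n}$ in $\varphi$ such that $t_i=1+\|y-\xi_i\|$ and $\delta_i=\|\xi_{i+1}-\xi_i\|$ satisfy
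\begin{align}\label{eq:line}
t_0\le a,\quad t_n\ge L,\qquad\delta_i\le at_i\quad\text{and}\quad1+h_{i+1}\le b^2t_i^2\quad\text{for }i<n.
\end{align}
Then
$$|Y|\big(U(L)-\log(a^2b)\big)\le C_a\Sigma(\varphi),$$
where $C_a$ depends only on $a$, $q$ and $g$.
\end{Lemma}

\begin{proof}
Put $v(t)=g(1/t)$. This function is non-increasing and bounded by one, and $U(L)=\int_1^Lv(t)t^{-1}\d t$. Since $\lambda_0>0$ and $q$ is positive away from zero, there is $c_0>0$ with
\begin{align}\label{eq:qlow}
q(\delta)\ge c_0\delta^2v(1/\delta)\qquad\text{for all }\delta>0.
\end{align}

Fix $y\in Y$ and stop its line at the first index $n$ with $t_n\ge L$. As $t_{i+1}\le t_i+\delta_i$ and $v(t)/t$ decreases,
\begin{align}\label{eq:dist}
\sum_{i<n}\frac{\delta_i}{t_i}v(t_i)\ge\int_{t_0}^{t_n}\frac{v(t)}t\,\d t\ge U(L)-\log a.
\end{align}
Let $z_i=\sqrt{1+h_i}/b$ and $\beta_i=\log(z_{i+1}/z_i)$. Then $1/b\le z_i<z_{i+1}\le t_i<L$ for $i<n$, and so
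\begin{align}\label{eq:height}
\sum_{i<n}\beta_iv(t_i)\le\int_{1/b}^L\frac{v(z)}z\,\d z\le U(L)+\log b.
\end{align}
Call step $i$ \emph{gentle} for $y$ if $\beta_i<2\delta_i/t_i$. The other steps contribute at most half of \eqref{eq:height} to \eqref{eq:dist}. Hence
\begin{align}\label{eq:gentle}
\sum_{i\text{ gentle}}\frac{\delta_i}{t_i}v(t_i)\ge\frac12\big(U(L)-\log(a^2b)\big).
\end{align}

A gentle step has $\delta_i>0$ and $\beta_i<2a$. Therefore
$$q(\delta_i)<h_{i+1}-h_i=(1+h_i)(e^{2\beta_i}-1)\le4e^{4a}(1+h_i)\frac{\delta_i}{t_i}.$$
Consider a storm $(\xi,h)\in\varphi$ at distance $\delta>0$ from its parent. By \eqref{eq:qlow}, the step to its parent can be gentle for $y$ only if
$$\|y-\xi\|\le R:=\frac{4e^{4a}(1+h)}{c_0\,\delta\,v(1/\delta)}.$$
The contribution of this storm to the left side of \eqref{eq:gentle} is thus bounded by a function of $y$ whose integral is
$$\int_{B_R}\delta\,\frac{v(1+\|x\|)}{1+\|x\|}\,\d x\le2\pi\delta\int_0^Rv(t)\,\d t\le2\pi\big(1+\delta Rv(1/\delta)\big)\le C(1+h).$$
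In the second inequality we split the integral at $1/\delta$. Summing over the storms of $\varphi$ completes the proof.
\end{proof}

For a cluster $\cC$, let $T(\cC)$ consist of the centre of the root and the segments which join every other centre to the centre of its parent. This set is connected. Up to a small error, the area near it is accounted for by the high storms alone.

\begin{Lemma}\label{lem:area}
Let $d=2$, let the peak be sharp and let $\lambda_0>0$. For all $\gamma>1/\lambda_0$ and $\varepsilon,H,M>0$ there is a constant $C$ such that every cluster $\cC$ satisfies
$$|T(\cC)\oplus B_M|\le\gamma\sum_{(\xi,h)\in\cC}h\one_{h>H}+\varepsilon\Sigma(\cC)+C.$$
\end{Lemma}

\begin{proof}
Choose $\alpha,\eta>0$ with $\pi\alpha^2>1/\lambda_0$ and $\pi(\alpha+\eta)^2=\gamma$. Increasing $H$ only strengthens the claim, so we may assume $\varrho(h)\le\alpha\sqrt{\max(h,H)}$ for all $h$.

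Let $L>M+1$. Remove from $T(\cC)\oplus B_M$ the disc of radius $L$ about the root and, for each storm $(\xi,h)\in\cC$ with $h>H$, the disc of radius $(\alpha+\eta)\sqrt h$ about $\xi$. The removed area is at most $\pi L^2+\gamma\sum h\one_{h>H}$. Let $Y$ be the remainder.

Take $y\in Y$ and a point $z$ on a segment whose parent end is $(\xi,h)$. If $h>H$, then
$$(\alpha+\eta)\sqrt h\le\|y-\xi\|\le\|y-z\|+\alpha\sqrt h.$$
In either case $\sqrt h\le\max(\sqrt H,\|y-z\|/\eta)$, and the length of the segment is at most $\alpha$ times this maximum.

Now choose a segment within distance $M$ of $y$, and follow the line of parents from its lower end to the root. The bound just obtained controls the length of the first segment, and hence $t_0$. With $z=\xi_i$ it also controls $\delta_i/t_i$ and $(1+h_{i+1})/t_i^2$. So \eqref{eq:line} holds with constants $a,b$ that depend only on $\alpha,\eta,H,M$. Since $U(\infty)=\infty$, Lemma~\ref{lem:key} gives $|Y|\le\varepsilon\Sigma(\cC)$ for a large $L$ which does not depend on $\cC$.
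\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(b)]
By part (a) it suffices to prove $\chi(\lambda)<\infty$ for $\lambda<\lambda_0$. Choose $\theta$ and $\gamma$ with $\lambda<\theta<1/\gamma<\lambda_0$, and put $f(h)=\gamma h\one_{h>H}+\varepsilon(1+h)$. As $\theta\gamma<1$, dominated convergence allows us to fix a small $\varepsilon$ and a large $H$ such that
$$\theta':=\lambda\int_0^\infty e^{\theta f(h)-h}\,\d h<\theta.$$

\emph{The plane.} Tile $\R^2$ by squares of side $M$, where $(\theta-\theta')M^2>\log64$. Consider the clusters whose root is centred in a fixed square. Let $A(\cC)$ be the union of the squares meeting $T(\cC)$. These squares are connected through sides or corners. Walking round a spanning tree shows that there are at most $64^m$ possible unions of $m$ squares.

Since $A(\cC)\subset T(\cC)\oplus B_{2M}$, Lemma~\ref{lem:area} gives $|A(\cC)|\le C+\sum_{(\xi,h)\in\cC}f(h)$. By \eqref{eq:exp}, the clusters with $A(\cC)=A$ have weight at most
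$$e^{\theta(C-|A|)}\int\one_{\varphi\subset A\times(0,\infty)}\prod_{(\xi,h)\in\varphi}e^{\theta f(h)}\,w(\d\varphi)=e^{\theta C}e^{-(\theta-\theta')|A|}.$$
Consequently
$$M^2\chi(\lambda)\le e^{\theta C}\sum_{m\ge1}64^me^{-(\theta-\theta')M^2m}<\infty.$$

\emph{The line.} Increase $H$ so that $2\varrho(h)\le\gamma h$ for $h>H$, and put $R=\varrho(H)$. Call a storm low if its height is at most $H$. The interval $T(\cC)$ is covered by the segments of the two lines of parents from its end points to the root. The segments whose parent end is not low cover a length of at most $\gamma\sum h\one_{h>H}$. The others have length at most $R$ and form an initial piece of each line. Hence $\cC$ contains a chain $\psi$ of $n\ge0$ low storms such that
$$|T(\cC)|\le2Rn+\sum_{(\xi,h)\in\cC\setminus\psi}f(h).$$

Let $I$ be the smallest interval with integer end points containing $T(\cC)$, and let $m=|I|\le|T(\cC)|+2$. Because their heights are ordered, the chains of $n\ge1$ low storms centred in $I$ have weight at most $m\lambda^n(2R)^{n-1}/n!$. We sum over $\psi$ and use \eqref{eq:exp} for the other storms. The clusters with a given $I$ then have weight at most
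$$e^{\theta(2-m)}e^{\theta'm}\Big(1+m\sum_{n\ge1}\frac{\lambda^n(2R)^{n-1}e^{2\theta Rn}}{n!}\Big)\le Cme^{-(\theta-\theta')m}.$$
If the root is centred in $(0,1)$, there are $m$ possible intervals of length $m$. So again $\chi(\lambda)<\infty$.
\end{proof}

\subsection{Flat peaks and higher dimensions}

We now construct a tree which covers a whole cube at a controlled cost. A skeleton carrying the highest labels was used by \citet{bp} to count labellings with a single peak. We use the dyadic tree familiar from branched transport \citep{bcm}, with step lengths adapted to the peak.

\begin{Lemma}\label{lem:tree}
If $d\ge3$, put $E_n=1$. If $d=2$ and $q(r)\le Cr^2g(r)$ near zero for a gauge $g$, put $E_n=1+U(2^n)$. In both cases there are $\kappa,C>0$ with the following property. For every $n\ge1$ there is a set of clusters of $w_1$-weight at least $\exp(-C2^{nd}E_n)$, each of which
\begin{enumerate}
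\item[(i)] lies in $V_n\times(1,\infty)$, where $V_n=[0,\kappa2^n)^d$, and has its root centred in $V_0$;
\item[(ii)] covers every storm centred in $V_n$ of height at most one.
\end{enumerate}
\end{Lemma}

\begin{proof}
Choose $r_0\in(0,1]$ with $q(r_0)<\infty$ and, if $d=2$, such that the assumed bound holds on $(0,r_0]$. Put $\kappa=r_0/(2\sqrt d)$. Let $\delta_k=1$ if $d\ge3$ and $\delta_k=2^{-\lceil k/2\rceil}$ if $d=2$, and let $m_k=2^k/\delta_k$.

Start with the sites $S_0=\kappa\mathbb Z^d\cap V_n$. In stage $k=0,\dots,n-1$, move every point of $\kappa2^k\mathbb Z^d\cap V_n$ along a straight line to the point of $\kappa2^{k+1}\mathbb Z^d$ obtained by rounding its coordinates down. Use $m_k$ equal steps, each of length at most $\kappa\sqrt d\,\delta_k$. Let $S_j$ be the set of sites after $j$ steps in total. The index $j$ belongs to stage $k$ if the step from $S_j$ to $S_{j+1}$ does. We assign the last index, for which $S_j=\{o\}$, to stage $n$. Stage $k$ has at most $m_k$ indices, each with $2^{(n-k)d}$ sites.

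For $j$ in stage $k$ and $z\in S_j$ consider the box
$$\big(z+[0,\kappa\delta_k)^d\big)\times(\ell_j,\ell_j+4^{-k}),\qquad\ell_0=1+q(r_0),\quad\ell_{j+1}=\ell_j+4^{-k}+q(r_0\delta_k).$$
These boxes are disjoint. Take all configurations that consist of exactly one storm from each box. Centres in consecutive boxes along a path are at most $r_0\delta_k$ apart, so every storm except the last is covered by its successor. This gives a cluster satisfying (i). The storms with index $0$ ensure (ii).

For $\lambda=1$, a box with index $j$ in stage $k$ has measure at least $\exp(-\ell_j-C(1+k))$. Moreover $\ell_j\le\ell_0+\sum_{i\le k}\Delta_i$, where $\Delta_i=m_i(4^{-i}+q(r_0\delta_i))$. The weight of our configurations is the product of the measures of the boxes. Its negative logarithm is thus at most
\begin{align}\label{eq:cost}
C2^{nd}\sum_{k\le n}2^{-kd}m_k\Big(1+k+\sum_{i\le k}\Delta_i\Big).
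\end{align}
If $d\ge3$, then $m_k=2^k$ and $\Delta_i\le C2^i$, so the sum is at most $C\sum_k2^{(2-d)k}<\infty$. If $d=2$, then $2^{-2k}m_k\le2\cdot2^{-k/2}$ and $\Delta_i\le C(2^{-i/2}+2^{i/2}g(2^{-i/2}))$. Exchanging the order of summation bounds the sum in \eqref{eq:cost} by
$$C\Big(1+\sum_{i\le n}g(2^{-i/2})\Big)\le C\big(1+U(2^n)\big),$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}(c)]
In both cases $E_n$ is bounded. Let $\lambda\ge1$, so that $w_\lambda\ge w_1$. Adding any finite subset of $V_n\times(0,1)$ to a cluster from Lemma~\ref{lem:tree} gives another cluster with the same root. Hence
$$\kappa^d\chi(\lambda)\ge\exp\Big(2^{nd}\big(\lambda\kappa^d(1-e^{-1})-CE_n\big)\Big).$$
For large $\lambda$, the right side tends to infinity with $n$.
\end{proof}

\section{Application to moving maxima processes}\label{sec:appl}

In this section we include the case $\lambda=\infty$, that is, the max-stable process $Z$.

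\subsection{Balls with few visible centres}

When $0<\lambda_c<\infty$ in the setting of Theorem~\ref{thm:crit}(b), the transition shows up as a kink in an exponential rate.

\begin{Theorem}\label{thm:few}
Let $d=1$, or let $d=2$ and the peak be sharp. Assume that $q(r)/|B_r|$ converges in $[0,\infty]$ as $r\to\infty$. Then, for every $\lambda\in(0,\infty]$ and $1\le k_r=o(r^d)$,
$$\lim_{r\to\infty}-\frac{\log\P(N_\lambda(B_r)\le k_r)}{|B_r|}=\min(\lambda,\lambda_c).$$
\end{Theorem}

\begin{proof}
For $0<\mu<\min(\lambda,\lambda_c)$ we have $N_\mu\subset N_\lambda$, so the lower limit is at least $\mu$ by Proposition~\ref{prop:hole}. The upper limit is at most $\lambda$, since for finite $\lambda$ the ground process misses $B_r$ with probability $e^{-\lambda|B_r|}$.

By Theorem~\ref{thm:crit}(b), it remains to bound the upper limit by $\lambda_0$ when $\lambda_0<\infty$. Suppose that $\Theta$ has exactly one point in $B_r\times(|B_r|,\infty)$, and that this point lies in $B_1\times(|B_r|e^{q(r+1)},\infty)$. It then covers all other storms centred in $B_r$, so $N_\lambda(B_r)\le1$. This event has probability
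$$e^{-1}|B_1||B_r|^{-1}e^{-q(r+1)}=\exp\big(-(\lambda_0+o(1))|B_r|\big),$$
which completes the proof.
\end{proof}

\begin{Example}
For the planar Smith process, $N_\infty$ is the set of local maxima of $Z$. Hence
$$\P(Z\text{ has at most one local maximum in }B_r)=\exp\big(-(1+o(1))\,r^2/2\big),$$
and allowing $o(r^2)$ local maxima does not change this rate.
\end{Example}

\subsection{Holes for compactly supported storms}

If $X$ has compact support, a single storm cannot create a large hole. In the plane, the integral $U$ then gives the exact order of the cost.

\begin{Theorem}\label{thm:holes}
Let $X$ have compact support and let $r\to\infty$. If $d\ge3$, then
$$-\log\P(N_\infty(B_r)=0)\asymp r^d.$$
If $d=2$ and $q(x)\asymp x^2g(x)$ near zero for a gauge $g$, then
$$-\log\P(N_\infty(B_r)=0)\asymp r^2\int_{1/r}^1\frac{g(x)}x\,\d x.$$
In particular, the order is $r^2\log r$ for a non-degenerate smooth peak in the plane.
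\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:tree}, with probability at least $\exp(-|V_n|-C2^{nd}E_n)$ the points of $\Theta$ in $V_n\times(1,\infty)$ form one of the clusters constructed there. This cluster also covers all points of $\Theta$ in $V_n\times(0,1]$, so $N_\infty$ misses $V_n\setminus V_0$. For a suitable $n$ with $2^n\asymp r$, this set contains a ball of radius $r$. By stationarity we obtain the upper bounds on $-\log\P(N_\infty(B_r)=0)$.

Since $\lambda_0=\infty$, Theorem~\ref{thm:crit}(a) and Proposition~\ref{prop:hole} give the lower bound $cr^d$. It remains to treat $d=2$ with $U(\infty)=\infty$.

Let $R$ be the radius of the support of $X$. Let $r$ be large, and let $\lambda<\infty$ be chosen below. Let $\varphi$ consist of the storms of $\Phi_M$ centred in $B_r$, and let $Y_0$ be the set of points of $B_{r/2}$ within distance one of a centre of $\varphi$. Suppose that $N_\infty(B_r)=0$. Then every storm of $\varphi$ centred in $B_{r-R}$ has a parent in $\varphi$. So each $y\in Y_0$ has a line of parents which satisfies the first three conditions in \eqref{eq:line}, with $a=\max(2,R)$ and $L=r/4$.

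Take $b^2=U(r)$. The last condition in \eqref{eq:line} can fail only if $\|y-\xi\|\le(1+R)\sqrt{1+h}/b$ for some $(\xi,h)\in\varphi$. Such points $y$ have area at most $C\Sigma(\varphi)/U(r)$. We apply Lemma~\ref{lem:key} to the other points. Since $U(r/4)-\log(a^2b)\ge U(r)/2$ for large $r$,
$$|Y_0|\le C\Sigma(\varphi)/U(r).$$
Thus either $\Sigma(\varphi)\ge c_1r^2U(r)$ or $|Y_0|\le|B_{r/2}|/2$, where $c_1>0$ depends on neither $r$ nor $\lambda$.

Choose $\lambda=c_1U(r)/32$. We have
$$\E e^{\Sigma(\varphi)/2}=\exp\big(\lambda\pi r^2(2\sqrt e-1)\big)\le e^{8\lambda r^2},$$
so the first alternative has probability at most $\exp(-c_1r^2U(r)/4)$. For the second, take a grid of squares of side $1/2$. The squares meeting $B_{r/2}\setminus Y_0$ contain no centre and have total area at least $|B_{r/2}|/2$. There are at most $2^{Cr^2}$ possible sets of squares. So this alternative has probability at most $2^{Cr^2}\exp(-\lambda|B_{r/2}|/2)$, which is at most $\exp(-cr^2U(r))$ for large $r$.
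\end{proof}

\begin{Remark}
For the planar Smith model, the critical ground intensity $1/(2\pi)$ coincides with the intensity of $N_\infty$ calculated by \citet{ds}. We have not determined the value of $\lambda_c$ in the cases of Theorem~\ref{thm:crit}(c) with $\lambda_0>0$, nor the behaviour at $\lambda=\lambda_c$ beyond Example~\ref{ex:smith}. Random shapes and Cox ground processes are not covered by our results.
\end{Remark}

\end{document}
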